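# Concept Recovery in Abductive Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Abductive learning trains a concept predictor from the outcomes of logical reasoning. Gao and Jiang recently showed that the standard update can settle on wrong concepts even when the outcomes determine every label. We determine when any training rule that processes queries separately can avoid this. For every finite knowledge base, a single convex rule, *barrier abduction*, is universal: with a suitable readout, it learns every deduction that any such rule learns from all initializations. A set of deductions can be learned exactly when no two of them conflict, and one linear program tests each pair. Without a conflict, recovery holds from every initialization, under history-dependent metrics, for every linear head that can represent the true labels. With a conflict, there are a dataset and such a head on which every Lipschitz rule with a monotone readout fails from half of all initializations. For binary concepts with direct labels allowed, identifiability can be made to imply recovery exactly when the knowledge base is Horn, dual Horn or 2-CNF. The standard loss avoids wrong local minima only in the monotone case. On two-digit addition with uniformly sampled digits, standard training has a trap that mislabels every image, whereas barrier abduction recovers every identified digit.

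## 1 Introduction

Logical knowledge can stand in for annotations that are expensive to collect. Abductive learning (ABL) puts this idea into a training loop (Zhou, 2019). A predictor scores the concepts of several inputs, a reasoner reconciles these scores with an observed outcome, and the result becomes the next training target. The purpose of the loop is to learn the concepts themselves.

Most theory asks whether the outcomes contain enough information to do so. It describes the wrong labelings that fit the same outcomes (Marconato et al., 2023) and gives conditions under which a risk minimizer has the right concepts (Wang et al., 2023; Tao et al., 2024; He and Li, 2025). Appendix A reviews this literature and the work on constraint satisfaction that we draw on.

Gao and Jiang (2026) showed that enough information does not guarantee success. Their Proposition 5 gives pairwise counts with a unique consistent labeling on which exact soft-label training has a wrong attractor. They trace the failure to abduction being performed on each query separately. They repair it for one family of regular count graphs, and they name mechanisms against premature commitment as a goal for future work. This leaves open whether the fault lies with the particular update or with the knowledge base.

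We answer this question for deterministic full-batch rules that compute their feedback query by query. The answer rests on one convex rule, which keeps a constant share of its abductive mass on every explanation that the predictor can represent. We show that this rule confuses two labels only when a certain linear program says so. A solution of that program then unfolds into a dataset on which every rule fails. Nonconvex rules therefore cannot guarantee anything that this convex rule cannot.

For binary concepts the criterion is explicit. Pairwise counts fall on the recoverable side, so the failure found by Gao and Jiang is due to the update. Counts on three or more inputs fall on the other side. So does three-bit parity, although Gaussian elimination solves it in polynomial time. No complexity assumption is used.

We make four contributions:

- **Retention.** Barrier abduction never discards a representable explanation, for heads of any rank and any admissible metric sequence (Section 3).
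- **Universality.** We characterize the sets of deductions that a per-query rule can learn, for every finite knowledge base, and show that barrier abduction learns each of them (Section 4).
- **Classification.** We list the recoverable binary knowledge bases with direct labels, and the recoverable sum tasks (Section 5.1).
- **Limits of native training.** We determine when the standard binary loss has wrong local minima, and exhibit a trap for uniformly sampled digit addition (Section 5.2).

## 2 Training Rules and Fractional Explanations

Let $D$ be a finite set of labels. A *knowledge base* $\Gamma$ is a finite set of nonempty relations $R\subseteq D^k$, whose arities may differ. Each relation lists the legal codes for one reasoning outcome. A unary relation $\{a\}$ is a *direct label*.

A *query set* consists of finitely many inputs $V$ and finitely many queries $j=(R_j;x_{j1},\dots,x_{jk})$ with $R_j\in\Gamma$. Every input occurs in some query. As in Gao and Jiang (2026), an input may occur repeatedly, even within one query, and its occurrences are treated separately. For an array $u$ indexed by $V$, write $u[j]=(u_{x_{j1}},\dots,u_{x_{jk}})$.

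An *explanation* is a labeling $c:V\to D$ with $c[j]\in R_j$ for all $j$. A *dataset* is a query set with weights $\omega_j>0$ and a true explanation hidden from the learner. An input is *identified* if all explanations agree on it. The dataset is *identifiable* if all its inputs are identified.

### 2.1 Heads and per-query rules

A linear head produces scores $u=Xw\in(\mathbb R^D)^V$. Let $e_a$ be the basis vector of label $a$, and let $e_z$ and $e_c$ be the one-hot arrays of a code $z$ and a labeling $c$. The head *realizes* $c$ if $e_c$ lies in the range of $X$. A head of full row rank realizes every labeling.

A *rule* consists of a residual map $r_R:(\mathbb R^D)^k\to(\mathbb R^D)^k$ for each $R\in\Gamma$ and a readout $\psi:\mathbb R^D\to D\cup\{\bot\}$, where $\bot$ means abstention. Training follows

$$
w_{t+1}=w_t+\eta M_tX^\top G(Xw_t),\qquad 
G(u)_x=\sum_{(j,i):\,x_{ji}=x}\omega_j\,r_{R_j}(u[j])_i. \tag{1}
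$$

The symmetric metrics are *admissible* if $0<m_-I\preceq M_t\preceq m_+I$. They may depend on the whole history. Taking $X=I$ covers Gram matrices that change during training. Our step-size condition is

$$
\eta\, m_+\Lambda\|X\|_{\rm op}^2<2,\qquad \Lambda=\max_x\sum_{(j,i):\,x_{ji}=x}\omega_j. \tag{2}
$$

A readout is *monotone* if $\psi(u)=a$ implies $\psi(u+s(e_a-e_b))\ne b$ for all labels $b\neq a$ and all $s\ge0$. In words, moving score from $b$ to the predicted label cannot make $b$ the prediction. The argmax, abstaining at ties, is monotone. A rule is *regular* if its residual maps are Lipschitz and its readout is monotone.

The *native* rule sets $p_x=\operatorname{softmax}(u_x)$, takes posterior marginals minus predictions as its residual, and reads out the argmax (He et al., 2024). It is regular, and it descends the semantic loss (Xu et al., 2018)

$$
\mathcal N(p)=-\sum_j\omega_j\log\mathcal E_j(p),\qquad \mathcal E_j(p)=\sum_{z\in R_j}\prod_i p_{x_{ji}}(z_i).
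$$

### 2.2 What it means to learn a deduction

A *deduction* is a triple $\delta=(J,v,a)$ such that the query set $J$ has an explanation and every explanation gives the input $v$ the label $a$. It *applies* at an input $x$ of a dataset if some map of inputs sends $v$ to $x$ and sends each query of $J$ to a query of the dataset with the same relation. The true label of $x$ is then $a$.

A rule *learns* $\delta$ if $\psi(u_{t,x})=a$ for all large $t$ wherever $\delta$ applies. We require this for every dataset, every head realizing the truth, every initialization and every admissible metric sequence. The step size may be any number below a threshold depending on the dataset, the head and $m_\pm$. The knowledge base is *recoverable* if one rule learns all its deductions, that is, eventually labels every identified input correctly.

A *fractional explanation* of a query set consists of distributions $p_x$ on $D$ and $p_j$ on $R_j$ such that the $i$th marginal of $p_j$ is $p_{x_{ji}}$. This is the basic linear programming relaxation. For $\delta=(J,v,a)$, let $P_\delta$ be the polytope of values $p_v$ taken by fractional explanations of $J$. It contains $e_a$. Put

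$$
P_{\delta,n}=\tfrac1n e_a+\big(1-\tfrac1n\big)P_\delta,\qquad 
C_\delta=\bigcup_{n\ge1}P_{\delta,n}=\{\lambda e_a+(1-\lambda)p:0<\lambda\le1,\ p\in P_\delta\}.
$$

Thus $C_\delta$ collects the marginals at $v$ of fractional explanations that retain some weight on a genuine explanation.

## 3 Abduction without Premature Commitment

Native training can drive the posterior weight of the true code toward zero. We prevent this with a logarithmic barrier on unnormalized code weights. For $q\in\mathbb R^R$, let $A_Rq=\sum_{z\in R}q(z)e_z$, and define

$$
\ell_R(u)=\min_{q>0}\Big\{\tfrac12\|A_Rq-u\|^2-\sum_{z\in R}\log q(z)\Big\}. \tag{3}
$$

*Barrier abduction* uses the marginals of the minimizer as its target, so its residual is $r_R(u)=A_Rq-u$. The loss $\ell_R$ is convex, and $r_R=-\nabla\ell_R$ is $1$-Lipschitz. Write $q_{j,t}$ and $r_{j,t}$ for the minimizer and residual of query $j$ at step $t$. Proofs for this section are in Appendix C.

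**Theorem 1 (Retention of explanations).** *Run barrier abduction under (2), with a head of any rank that realizes the truth. Put $\rho_t=1+\|u_t\|$. For every $w_0$ there are constants $\kappa,C>0$, uniform over admissible metric sequences, such that*

$$
\rho_t\ge\kappa\sqrt t,\qquad \|r_{j,t}\|\le C,\qquad q_{j,t}(c[j])\ge\kappa\rho_t
$$

*for every step $t$, every query $j$ and every explanation $c$ realized by the head.*

The total mass of $q_{j,t}$ is $O(\rho_t)$, so each realized explanation keeps a fixed fraction of it forever. Meanwhile the scores diverge and the disagreement between queries stays bounded. The normalized state therefore approaches the set of fractional explanations while keeping weight on the truth.

**Corollary 1 (Where the scores go).** *In Theorem 1, suppose $\delta$ applies at $x$, and let $\Sigma_t=\sum_b u_{t,x}(b)$. Then $\Sigma_t=\Omega(\sqrt t)$ and, for some $n$,*

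$$
\operatorname{dist}\big(u_{t,x}/\Sigma_t,\ P_{\delta,n}\big)=O(1/\Sigma_t).
$$

If $P_\delta=\{e_a\}$, the normalized scores converge to $e_a$ at rate $O(t^{-1/2})$. So, for any knowledge base, the argmax recovers every label that the linear relaxation determines. This includes all labels in the regular count graphs of Gao and Jiang, for all positive query weights.

## 4 Which Deductions Can Be Learned?

Corollary 1 leaves a label in doubt only if deductions of different labels allow the same normalized scores. We say that two deductions $\delta,\delta'$ *conflict* if their labels differ and $C_\delta\cap C_{\delta'}\ne\emptyset$. One linear program tests this, by maximizing the smaller of the two mixing weights $\lambda$. We now show that a conflict defeats every rule. Proofs are in Appendix D.

### 4.1 Same feedback, different labels

Let $p$ be a fractional explanation of a query set $J$, which need not have any explanation. Its *unfolding* $J^p$ is the following dataset.

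- The inputs are the pairs $(v,a)$ with $p_v(a)>0$. The true label of $(v,a)$ is $a$.
- Each query $j$ and code $z$ with $p_j(z)>0$ give a query with relation $R_j$, inputs $(x_{j1},z_1),\dots,(x_{jk},z_k)$ and weight $p_j(z)$.

Call a dataset *obstructed* at two inputs $x,x'$ with different true labels if both of the following hold for $M_t=I$.

**(O1)** For some head of full row rank, every rule started at $w_0=0$ gives $u_{t,x}=u_{t,x'}$ for all $t$ and all step sizes.

**(O2)** For some head realizing the truth, there is a closed half-space of initial parameters, bounded by a hyperplane through the origin, from which every regular rule fails. Precisely, for all sufficiently small $\eta$, the rule never labels both $x$ and $x'$ correctly.

Under (O2), any random initialization that is symmetric about the origin fails with probability at least $1/2$, however long training runs.

**Proposition 2 (Unfoldings are obstructed).** *If $p_v$ gives positive weight to two labels $a\ne b$, then $J^p$ is obstructed at $(v,a)$ and $(v,b)$.*

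While all copies of each input have equal scores, they receive the same average feedback. The feature that separates their true labels then has zero gradient, so a Lipschitz update cannot carry its coefficient through zero. The proof of (O1) also covers scores of any dimension and residuals that depend on time and on the past scores of their query.

### 4.2 One convex rule learns whatever any rule can

**Theorem 3 (Universality).** *Let $\Gamma$ be any finite knowledge base and $\mathcal D$ any set of deductions over $\Gamma$.*

1. *If no two members of $\mathcal D$ conflict, there is a monotone readout with which barrier abduction learns all of $\mathcal D$, for every step size satisfying (2).*
2. *If $\delta,\delta'\in\mathcal D$ conflict, some dataset is obstructed at two inputs where $\delta$ and $\delta'$ respectively apply. No rule learns both.*

*In particular, $\Gamma$ is recoverable if and only if no two of its deductions conflict.*

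The theorem is informative even when $\Gamma$ is not recoverable. By part 2, the deductions learned by any given rule are free of conflicts. By part 1, barrier abduction learns them all. The training update is always the one defined by (3), and only the readout depends on $\mathcal D$. The general readout compares the scores with a list of polytopes. In the cases below it has a closed form.

## 5 Recoverable Knowledge and the Limits of Native Training

We now ask which familiar knowledge bases are recoverable, and how much of this the native rule attains. Proofs are in Appendices E and F.

### 5.1 Binary concepts and sums

A binary knowledge base is *Horn* if each of its relations is a conjunction of clauses with at most one positive literal. It is *dual Horn* if the same holds with negative literals, and *2-CNF* if the clauses can be taken to have at most two literals.

**Theorem 4 (Binary classification).** *Let $D=\{0,1\}$ and let $\Gamma$ contain both direct labels. Then $\Gamma$ is recoverable if and only if it is Horn, dual Horn or 2-CNF. In every other case there is an obstructed identifiable dataset with at most six inputs.*

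For 2-CNF the readout is the argmax. For Horn knowledge it predicts $0$ exactly when $u(0)>\sqrt{u(0)+u(1)}$, abstaining if the sum is not positive. Dual Horn is symmetric. Since the obstructed datasets are identifiable, restricting attention to data that determine every label does not enlarge the list.

The same criterion settles the standard arithmetic tasks.

**Corollary 2 (Sums).** *Let $D=\{0,\dots,B-1\}$ with $B\ge2$, and let each query reveal the sum of $k\ge2$ labels. Direct labels may also be allowed. For $k=2$ the knowledge base is recoverable, by rounding the mean $\sum_b b\,u(b)/\sum_bu(b)$. For $k\ge3$ there is an obstructed identifiable dataset with two inputs.*

With $B=2$, this separates the two count tasks in the experiments of Gao and Jiang. Pairwise counts admit a rule that always succeeds. Four-image bags do not.

### 5.2 Recoverability does not protect the native rule

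Call a binary relation *upward* if a legal code stays legal when we raise any coordinate that is not constantly $0$ on the relation. Define *downward* symmetrically. A knowledge base is *monotone* if all its relations are upward or all are downward. Multi-instance learning, where a bag reveals the OR of its labels, is an example.

A *trap* is a nonempty open set of strictly positive predictions that native training never leaves, for any head and any admissible metrics satisfying (2).

**Theorem 5 (Native classification).** *Let $D=\{0,1\}$ and let $\Gamma$ contain both direct labels. If $\Gamma$ is monotone, then on every identifiable dataset the truth is the only local minimizer of $\mathcal N$ with finite loss in the closed cube of predictions. Otherwise, some identifiable dataset with four inputs has another such local minimizer and a trap on which two labels are wrong.*

The second case uses one query of very small weight. On the digit addition benchmark of Manhaeve et al. (2018), equal weights already suffice.

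**Proposition 6 (A trap for uniform digit addition).** *Take $n\ge1$ inputs for each decimal digit, and give equal weight to all ordered pairs of inputs, each supervised by its sum. This dataset is identifiable. The loss $\mathcal N$ has a strict local minimizer, and native training has a trap, at which every input is mislabeled.*

At this minimizer, each digit $d\in\{1,\dots,8\}$ splits its probability between $d-1$ and $d+1$. Two such errors cancel with probability one half, and the posterior reinforces both of them. By Corollary 2, barrier abduction recovers every digit of this dataset from every initialization.

## 6 Conclusion

Whether per-query training can turn identifiability into recovery is decided by conflicts between deductions. Without conflicts, one convex rule succeeds regardless of initialization, query weights and optimization geometry. With a conflict, no per-query rule has this guarantee. For binary concepts the boundary lies at Horn, dual Horn and 2-CNF knowledge, well beyond the monotone case in which the native loss has no wrong local minima.

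The analysis has limits. Recovery concerns training inputs and heads that represent the one-hot truth, and we do not bound its constants polynomially in the size of the dataset. The obstructions are worst-case statements about deterministic full-batch training. The head in (O2) may be rank deficient, and at full row rank we prove failure only from special initializations such as zero. We do not know whether recoverability is decidable for more than two labels.

## Reproducibility Statement

The paper contains no experiments. Section 2 specifies the model, and Appendices B–F prove every result.

## Appendix A. Related Work

**Identifiability and training dynamics.** He and Li (2025) characterize statistical learnability by uniqueness of the solution to a derived constraint problem. Tao et al. (2024) obtain a consistent risk from a rank condition and a known label distribution. Both results concern risk minimizers. Gao and Jiang (2026) study trajectories of the native rule. We take from them the training model, the history-dependent metrics and the argument by descent along update segments. Their global recovery result concerns regular pairwise counts in which single queries already fix every label. Theorem 3 covers all finite knowledge bases and all per-query rules.

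**Anonymous computation and linear programming.** The covering argument behind (O1) goes back to Angluin (1980). Karalias et al. (2026, Theorem 3.9) prove a version for gradient descent on the multilinear SAT objective. The closest classification is that of Butti and Dalmau (2020). They show that anonymous message passing decides or solves a constraint language exactly when the language has symmetric polymorphisms of all arities. The basic linear relaxation decides such languages (Kun et al., 2012). They are therefore recoverable, since Appendix D turns a conflict into a query set with a fractional explanation but no explanation. Recovery asks only for identified labels, and its boundary is different: general 2-CNF and pair addition are recoverable but have no symmetric binary polymorphism. The rounding used for 2-CNF is a form of persistency (Hammer et al., 1984).

**Losses for ambiguous supervision.** Zombori et al. (2024) use a sum of logarithms to prevent winner-take-all behavior among partial labels. SparseMAP (Niculae et al., 2018) projects scores onto a marginal polytope. The loss (3) combines related ingredients on the cone over that polytope. Roketlishvili et al. (2026) compose convex factors and obtain valid decoding under an assumed margin. Theorem 3 determines when a correct per-input decoder exists. The isolated zeros used in Theorem 5 are instances of the geometry described by van Krieken et al. (2024).

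**Proof techniques.** The potential in Appendix C is modeled on that of Karmarkar (1984). The general readout follows the enumeration with shrinking tolerances of Cover (1973).

## Appendix B. Proof Roadmap and Common Tools

| Result | Main dependency | Proof |
|---|---|---|
| Theorem 1, Corollary 1 | Scale-corrected potential, Hoffman's bound | Appendix C |
| Proposition 2, Theorem 3 | Unfolding, Corollary 1 | Appendix D |
| Theorem 4, Corollary 2 | Rounding, Post's classification, Proposition 2 | Appendix E |
| Theorem 5, Proposition 6 | Descent along update segments | Appendix F |

**Hoffman's bound** (Hoffman, 1952). If a finite system of linear equations and weak inequalities has a solution, there is a constant $C$ such that the distance from any point to the solution set is at most $C$ times that point's largest violation.

**Boolean closure properties.** A *polymorphism* of $\Gamma$ is an operation that, applied coordinatewise to codes of any $R\in\Gamma$, returns a code of $R$. A binary $\Gamma$ is Horn, dual Horn or 2-CNF exactly when $\wedge$, $\vee$ or ternary majority, respectively, is a polymorphism (Schaefer, 1978; Jeavons et al., 1997). Suppose $\Gamma$ contains both direct labels and has none of these three polymorphisms. Then its ternary polymorphisms are the three projections, possibly together with $s_1\oplus s_2\oplus s_3$ (Post, 1941).

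**Lemma 1 (Descent along a segment).** *Let $\ell_R$ be the barrier loss or the native loss of one query, as a function of the scores, and let $L(u)=\sum_j\omega_j\ell_{R_j}(u[j])$. Then $r_R=-\nabla\ell_R$ is Lipschitz. Under (2) there is $\gamma_0>0$ such that*

$$
L\big(u_t+s(u_{t+1}-u_t)\big)\le L(u_t)-s\gamma_0\|X^\top G(u_t)\|^2\qquad(0\le s\le1).
$$

*The barrier loss is convex, and its minimizer $q$ is unique and satisfies*

$$
\langle r_R(u),e_z\rangle=1/q(z)\qquad(z\in R). \tag{4}
$$

*Proof.* The objective in (3) is strictly convex in $q$. It diverges at the boundary of the orthant and at infinity, because $\|A_Rq\|\ge\max_zq(z)$ for $q\ge0$. So it has a unique minimizer, whose first-order condition is (4). Joint convexity in $(u,q)$ makes $\ell_R$ convex. Reusing the minimizer at $u+h$ gives

$$
\ell_R(u+h)\le\ell_R(u)-\langle r_R(u),h\rangle+\tfrac12\|h\|^2. \tag{5}
$$

Thus $-r_R(u)$ is the only subgradient at $u$, and it is $1$-Lipschitz (Nesterov, 2004, Theorem 2.1.5).

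The native loss is $\sum_i\log\sum_a\exp u_i(a)-\log\sum_{z\in R}\exp\langle u,e_z\rangle$. Its Hessian is a difference of two bounded covariance matrices, the first at most $I$. So its gradient is Lipschitz and (5) holds as well.

Put $d=X^\top G(u_t)$. Summing (5) over queries and using $M_t^2\preceq m_+M_t$ bounds the change in $L$ by $-s\eta\big(1-\eta m_+\Lambda\|X\|_{\rm op}^2/2\big)d^\top M_td$. Finally, $d^\top M_td\ge m_-\|d\|^2$. ∎

## Appendix C. Retention of Explanations

The barrier loss is unbounded below. We correct it by a multiple of the logarithm of the score norm and show that the corrected potential stays bounded. Throughout, $C$ denotes constants that do not depend on $t$ or on the metric sequence.

### C.1 Proof of Theorem 1

Let $\mathcal V$ be the range of $X$, and consider the polyhedral cone

$$
\mathcal K=\{(u,q):u\in\mathcal V,\ q\ge0,\ A_{R_j}q_j=u[j]\text{ for all }j\}.
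$$

Let $S$ be the set of pairs $(j,z)$ for which $q_j(z)>0$ at some point of $\mathcal K$. It contains $(j,c[j])$ for every query $j$ and every realized explanation $c$. Summing points of the cone gives $(u^\circ,q^\circ)\in\mathcal K$ with $q^\circ$ positive exactly on $S$. For $u\in\mathcal V$, put

$$
\nu=\sum_{(j,z)\in S}\omega_j>0,\qquad \rho=1+\|u\|,\qquad \Psi(u)=L(u)+\nu\log\rho.
$$

Let $g$ be the norm of the orthogonal projection of $G(u)=-\nabla L(u)$ onto $\mathcal V$.

**A bounded potential prevents commitment.** Let $q$ and $r$ collect the minimizers and residuals at $u$. Define $\theta_{jz}=q_j(z)/\rho$ on $S$ and $\theta_{jz}=q_j(z)$ off $S$. Then

$$
\Psi(u)=\tfrac12\sum_j\omega_j\|r_j\|^2-\sum_{j,z}\omega_j\log\theta_{jz}. \tag{6}
$$

By Hoffman's bound, $(u,q)$ is within $C\|r\|$ of $\mathcal K$. Hence $q_j(z)\le C\|r\|$ off $S$. On $S$, the weight $q_j(z)$ is at most one entry of $A_{R_j}q_j=u[j]+r_j$, so $q_j(z)\le\|u\|+\|r\|$. In both cases $\theta_{jz}\le C(1+\|r\|)$. Substituting into (6) gives

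$$
\Psi(u)\ge\tfrac12(\min_j\omega_j)\|r\|^2-C\log(1+\|r\|)-C.
$$

So $\Psi$ is bounded below on $\mathcal V$. Moreover, an upper bound on $\Psi$ bounds $\|r\|$, and therefore bounds every $\theta_{jz}$ above. By (6) it then bounds every $\theta_{jz}$ away from zero.

**A large potential forces a large gradient.** In (3) at the scores $\rho u^\circ$, try the weights $\rho q^\circ$ on $S$ and $1$ off $S$. Their residual does not depend on $\rho$, so $L(\rho u^\circ)\le C-\nu\log\rho$. Since $u-\rho u^\circ\in\mathcal V$, convexity gives

$$
L(u)\le L(\rho u^\circ)+g\,\|u-\rho u^\circ\|\le C-\nu\log\rho+g\rho(1+\|u^\circ\|).
$$

Hence

$$
\Psi(u)\le C(1+g\rho). \tag{7}
$$

**The potential stays bounded.** The norm $\|X^\top G(u)\|$ lies between $\sigma g$ and $\|X\|_{\rm op}\,g$, where $\sigma$ is the least nonzero singular value of $X$. Lemma 1 and (1) therefore give $L_{t+1}\le L_t-\gamma g_t^2$ with $\gamma>0$, and $\|u_{t+1}-u_t\|\le Cg_t$. Thus, for a constant $C_1$,

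$$
\Psi_{t+1}-\Psi_t\le-\gamma g_t^2+C_1g_t/\rho_t.
$$

If $g_t\rho_t\ge C_1/\gamma$, the potential does not increase. Otherwise (7) bounds $\Psi_t$ by a constant, and the increase is at most $C_1^2/\gamma$ because $\rho_t\ge1$. By induction $\sup_t\Psi_t<\infty$. The first step now gives

$$
\|r_t\|\le C,\qquad \kappa\rho_t\le q_{j,t}(z)\le C\rho_t\quad\text{for }(j,z)\in S.
$$

**The scores diverge.** By (4),

$$
g_t\|u^\circ\|\ge\langle G(u_t),u^\circ\rangle=\sum_j\omega_j\langle r_{j,t},A_{R_j}q_j^\circ\rangle=\sum_{(j,z)\in S}\omega_j\frac{q^\circ_j(z)}{q_{j,t}(z)}.
$$

So $g_t\rho_t$ is bounded away from zero. Put $E_t=\exp(-2L_t/\nu)=\rho_t^2\exp(-2\Psi_t/\nu)$, which is within constant factors of $\rho_t^2$. The descent inequality gives

$$
E_{t+1}\ge E_t+(2\gamma/\nu)E_tg_t^2.
$$

The last term is at least a positive constant. Hence $\rho_t\ge\kappa\sqrt t$, after decreasing $\kappa$ if necessary. ∎

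### C.2 Proof of Corollary 1

Let $\delta=(J,v,a)$, let $h$ map the inputs and queries of $J$ into the dataset with $h(v)=x$, and let $c$ be the true explanation. For inputs $y$ and queries $j$ of $J$, remove the retained share of the truth:

$$
\tilde u_y=u_{t,h(y)}-\kappa\rho_t\,e_{c(h(y))},\qquad 
\tilde q_j=q_{h(j),t}-\kappa\rho_t\,\mathbf 1_{\{c[h(j)]\}}.
$$

By Theorem 1, $\tilde q\ge0$, and $A_{R_j}\tilde q_j-\tilde u[j]=r_{h(j),t}$ is bounded. Hoffman's bound gives $(u',q')$ within $O(1)$ of $(\tilde u,\tilde q)$, with $q'\ge0$ and $A_{R_j}q'_j=u'[j]$ for all $j$.

In this exact solution, all inputs and queries in the connected component of $v$ have the same total mass $s$, with $0\le s\le C\rho_t$. If $s>0$, divide by $s$ and fill the other components with an explanation. This shows $u'_v=sp$ for some $p\in P_\delta$. If $s=0$, the same holds with $p=e_a$. Therefore

$$
u_{t,x}=\kappa\rho_te_a+sp+O(1),\qquad \Sigma_t=\kappa\rho_t+s+O(1).
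$$

The weight $\kappa\rho_t/(\kappa\rho_t+s)$ is at least $1/n$ for any fixed $n\ge1+C/\kappa$. Since $P_\delta$ is convex and contains $e_a$, the point $(\kappa\rho_te_a+sp)/(\kappa\rho_t+s)$ lies in $P_{\delta,n}$. Both claims follow. ∎

## Appendix D. Obstructions and Universality

### D.1 Proof of Proposition 2

Suppose the scores on $J^p$ do not depend on the label, so that $u_{(y,d)}=\alpha_y$ for every input $(y,d)$. All copies of a query $j$ then see the same scores and return the same residual. The copies that have $(y,d)$ in position $i$ have total weight $\sum_{z:z_i=d}p_j(z)=p_y(d)$. Hence

$$
G(u)_{(y,d)}=p_y(d)\,\bar G_y,\qquad \bar G_y=\sum_{(j,i):\,x_{ji}=y}r_{R_j}(\alpha[j])_i. \tag{8}
$$

For (O1), use the invertible head $u_{(y,d)}=w_{(y,d)}/\sqrt{p_y(d)}$. An update adds $\eta G(u)_{(y,d)}/p_y(d)$ to $u_{(y,d)}$. By (8) and induction, scores that start at zero never depend on $d$.

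For (O2), use parameters $\alpha_y\in\mathbb R^D$ and $\beta\in\mathbb R$, with

$$
u_{(y,d)}=\alpha_y+\beta\,\xi_{(y,d)},\qquad \xi_{(y,d)}=e_d-p_y.
$$

The choice $\alpha_y=p_y$, $\beta=1$ realizes the truth. The update of $\beta$ is $\beta^+=\beta+\eta\langle\xi,G(u)\rangle$. At $\beta=0$ this inner product vanishes for every $\alpha$, by (8) and the identity $\sum_dp_y(d)(e_d-p_y)=0$. Thus

$$
|\beta^+-\beta|\le\eta\operatorname{Lip}(G)\|\xi\|^2\,|\beta|.
$$

If $\eta\operatorname{Lip}(G)\|\xi\|^2\le1$, the half-space $\beta\le0$ is invariant. On it, $u_{(v,b)}=u_{(v,a)}+|\beta|(e_a-e_b)$. A monotone readout that returns $a$ at $(v,a)$ cannot return $b$ at $(v,b)$. ∎

### D.2 Proof of Theorem 3

**A conflict gives an obstruction.** Let $\delta=(J,v,a)$ and $\delta'=(J',v',b)$ conflict at a point $\pi$. Write $\pi=\lambda e_a+(1-\lambda)p'$ with $\lambda>0$ and $p'\in P_\delta$. Mix an explanation $c$ of $J$, with weight $\lambda$, into a fractional explanation having marginal $p'$ at $v$. The mixture has marginal $\pi$ at $v$ and gives positive weight to every code $c[j]$. Do the same for $J'$.

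Take disjoint copies of $J$ and $J'$ and identify $v$ with $v'$. The two mixtures together form a fractional explanation $p$ of the glued query set. The map $y\mapsto(y,c(y))$ sends $J$ into its unfolding, so $\delta$ applies at $(v,a)$. Likewise $\delta'$ applies at $(v,b)$. By Proposition 2 the unfolding is obstructed at these inputs, and by (O1) no rule learns both deductions.

**Without conflicts there is a readout.** Up to renaming inputs there are countably many deductions. List the sets $P_{\delta,n}$, for $\delta\in\mathcal D$ and $n\geq 1$, as $Q_1,Q_2,\dots$, with labels $a_1,a_2,\dots$. For $a_i\ne a_k$, put

$$
W_{ik}=Q_i+[0,\infty)\,(e_{a_i}-e_{a_k}).
$$

This closed set is disjoint from $Q_k$. Indeed, suppose $p'=p+s(e_{a_i}-e_{a_k})$ with $p\in Q_i$, $p'\in Q_k$ and $s\ge0$. Then

$$
\frac{p+se_{a_i}}{1+s}=\frac{p'+se_{a_k}}{1+s}
$$

lies in the sets $C_\delta$ of both deductions, which is a conflict. Since $Q_k$ is compact, $\operatorname{dist}(Q_k,W_{ik})>0$.

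For $u\in\mathbb R^D$ with coordinate sum $\Sigma$, say that an index $k\le\Sigma$ *accepts* $u$ if

$$
\operatorname{dist}(u/\Sigma,Q_k)\le\Sigma^{-1/2}
\quad\text{and}\quad
\operatorname{dist}(u/\Sigma,W_{ik})>\Sigma^{-1/2}\ \text{ for all }i<k\text{ with }a_i\ne a_k.
$$

We claim that if $a_i\ne a_k$, $s\ge0$ and $i$ accepts $u$, then $k$ does not accept $u'=u+s(e_{a_i}-e_{a_k})$. The claim is symmetric under exchanging $(i,u)$ with $(k,u')$, so assume $i<k$. The two vectors have the same sum $\Sigma$, and $u'/\Sigma$ is within $\Sigma^{-1/2}$ of $W_{ik}$. This proves the claim.

Let $\psi(u)$ be the label of any index that accepts $u$, and $\bot$ if there is none. The claim with $s=0$ shows that $\psi$ is well defined. The claim with general $s$ shows that it is monotone.

Suppose $\delta\in\mathcal D$ applies at $x$. By Corollary 1, $\Sigma_t\to\infty$ and $u_{t,x}/\Sigma_t$ is within $O(1/\Sigma_t)$ of a fixed $Q_k$ carrying the label of $\delta$. The finitely many sets $W_{ik}$ with $i<k$ are at positive distance from $Q_k$. So $k$ accepts $u_{t,x}$ for all large $t$. ∎

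## Appendix E. Recoverable Knowledge Bases

### E.1 Proof of Theorem 4

**Horn and dual Horn.** Let $\Gamma$ be Horn and let $p$ be a fractional explanation. Label an input $1$ exactly when $p_x(1)=1$. On query $j$ this gives the coordinatewise AND of the codes in the support of $p_j$, which is legal. So this labeling is an explanation, and every deduction of label $1$ has $P_\delta=\{e_1\}$.

By Corollary 1, $u_{t,x}(0)=O(1)$ when $x$ is identified as $1$. When $x$ is identified as $0$, it gives $u_{t,x}(0)\ge\Sigma_t/n-O(1)$. The stated readout is therefore eventually correct. Exchanging the labels handles dual Horn.

**2-CNF.** Let $p$ be a fractional explanation and $c$ an explanation. Give each input its more probable label under $p$, using $c$ at ties. The two literals of a clause have probabilities summing to at least one, where a unit clause repeats its literal. Either one of them exceeds $1/2$, or both equal $1/2$ and the clause is decided by $c$. So the new labeling is an explanation.

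Consequently, a deduction of label $a$ has $p(a)\ge1/2$ on $P_\delta$ and $p(a)\ge1/2+1/(2n)$ on $P_{\delta,n}$. By Corollary 1 the argmax is eventually correct.

**All other knowledge bases.** Some relation has two codes, since otherwise $\Gamma$ is Horn. Together with the direct labels, this ensures that every input below occurs in a query. By Appendix B there are two cases.

*Case 1: every ternary polymorphism is a projection.* Let $J$ have inputs $0,1,2,3$. For each $R\in\Gamma$ and each triple $z^1,z^2,z^3\in R$, include a query with relation $R$ whose $i$th input is the integer $z^1_i+z^2_i+z^3_i$. Let $p_j$ be uniform on the list $z^1,z^2,z^3$, counting repetitions. This is a fractional explanation with $p_y(1)=y/3$. Its unfolding has the six inputs

$$
(0,0),\ (1,0),\ (1,1),\ (2,0),\ (2,1),\ (3,1).
$$

Let $h$ be an explanation of the unfolding. The queries arising from the codes $z^1$ show that $f(s)=h(s_1+s_2+s_3,\,s_1)$ is a polymorphism. It is symmetric in $s_2$ and $s_3$, so $f(s)=s_1$. All six inputs have the form $(s_1+s_2+s_3,s_1)$, so $h$ is the truth. The unfolding is identifiable, and by Proposition 2 it is obstructed at $(1,0)$ and $(1,1)$.

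*Case 2: $s_1\oplus s_2\oplus s_3$ is also a polymorphism.* Let $\tau(000)=0$, $\tau(111)=1$, and $\tau(s)=*$ otherwise. Let $J$ have inputs $0,1,*$. For each $R\in\Gamma$ and $z^1,z^2,z^3\in R$, include a query with relation $R$ whose $i$th input is $\tau(z^1_i,z^2_i,z^3_i)$. Let $p_j$ be uniform on the list $z^1,z^2,z^3,z^1\oplus z^2\oplus z^3$. A nonconstant triple of bits, extended by its parity, contains exactly two ones. So this is a fractional explanation with $p_*(1)=1/2$.

Its unfolding has the four inputs $(0,0),(1,1),(*,0),(*,1)$. For any explanation $h$, the queries arising from the fourth codes show that $f(s)=h(\tau(s),\,s_1\oplus s_2\oplus s_3)$ is a polymorphism. It is fully symmetric, so it is the parity, and $h$ is the truth. Proposition 2 applies at $(*,0)$ and $(*,1)$. ∎

### E.2 Proof of Corollary 2

Let $k=2$. Given a fractional explanation $p$ and an explanation $c$, put $d_x=\sum_b b\,p_x(b)-c(x)$. A sum query on $x,x'$ gives $d_x+d_{x'}=0$, and a direct label on $x$ gives $d_x=0$. The labeling $c+\operatorname{sign}(d)$ takes values in $D$, because every mean lies in $[0,B-1]$. It is therefore an explanation.

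So $d_x=0$ at every identified input. For a deduction of label $a$, every point of $P_\delta$ and of $P_{\delta,n}$ thus has mean $a$. By Corollary 1 the rounded mean is eventually correct.

Let $k\ge3$. Take one input $v$ and one query stating that $k$ occurrences of $v$ sum to $1$. The uniform distribution on its $k$ legal codes is a fractional explanation. An explanation $h$ of the unfolding satisfies $(k-1)h(v,0)+h(v,1)=1$, which forces $h(v,0)=0$ and $h(v,1)=1$. So the unfolding is identifiable, and it is obstructed by Proposition 2. ∎

## Appendix F. Traps of the Native Rule

We regard $\mathcal N$ as a continuous function from the closed product of simplices to $[0,\infty]$.

**Lemma 2 (A loss barrier gives a trap).** *Let $U$ be a compact subset of the product of simplices. Suppose $\mathcal N\ge\kappa$ on its relative boundary and $\mathcal N<\kappa$ somewhere in $U$. Then $U$ contains a local minimizer with finite loss, and $\{p\in U:p>0,\ \mathcal N(p)<\kappa\}$ is a trap.*

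*Proof.* The minimum over $U$ is attained off its relative boundary. The stated set is open and nonempty by continuity. By Lemma 1, each update from this set follows a continuous path on which the loss stays below $\kappa$. Such a path cannot meet the boundary of $U$. ∎

### F.1 Proof of Theorem 5

**Monotone knowledge.** By symmetry assume that all relations are upward. Let $Z$ be the set of inputs that occupy a constantly zero position of some query. Raising all labels outside $Z$ turns an explanation into an explanation. By identifiability, the truth is $0$ on $Z$ and $1$ elsewhere.

Write $t_x=p_x(1)$. Each evidence factors as $\mathcal E_j=H_jF_j$. Here $H_j$ is the product of $1-t_x$ over the constantly zero positions, and $F_j$ is the probability that the remaining positions fall in an upward closed set. The polynomial $F_j$ is nondecreasing in every $t_x$. It equals $1$ whenever $t_x=1$ for all $x\notin Z$.

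Let $t$ be a local minimizer with finite loss, and move its coordinates outside $Z$ linearly to $1$. Along this segment each $H_j$ is constant and each $F_j$ is nondecreasing. Local minimality makes each $F_j$ constant near the start. Being a polynomial, it is constant throughout, so $F_j(t)=1$.

Finite loss gives $t_x<1$ on $Z$. Hence the labeling that equals $1$ exactly where $t_x=1$ is an explanation, and so it is the truth. On the face where $t_x=1$ outside $Z$, the loss is strictly increasing in each coordinate of $Z$. These coordinates must therefore vanish.

**Other knowledge.** Take inputs $x,y$ and two further inputs directly labeled $0$ and $1$. We construct queries with exactly two explanations, which differ at both $x$ and $y$.

Suppose neither $\vee$ nor $\wedge$ is a polymorphism. Choose $R$ and $z,z'\in R$ with $z\vee z'\notin R$. Form a query with $x$ where $(z_i,z'_i)=(0,1)$, with $y$ where $(z_i,z'_i)=(1,0)$, and with the input labeled $z_i$ elsewhere. It allows $(x,y)=(0,1)$ and $(1,0)$ and forbids $(1,1)$. The same construction for $\wedge$ forbids $(0,0)$.

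Otherwise assume by symmetry that $\vee$ is a polymorphism. Some relation $R$ is not upward. So there are $z,z'\in R$ and a position $i$ with $z'_i=1$ such that raising $z_i$ makes $z$ illegal. Place $x$ at position $i$, place $y$ at the other positions where $z\vee z'$ exceeds $z$, and fill the rest according to $z$. This query allows $(0,0)$ and $(1,1)$ and forbids $(1,0)$. A second copy with $x$ and $y$ exchanged forbids $(0,1)$.

Call the two explanations $c$ and $c'$, and let $\mathcal N_0$ be the native loss with unit weights. If $\mathcal N_0(p)=0$, every labeling in the product of the supports of $p$ is an explanation. Hence $\mathcal N_0$ vanishes only at $c$ and $c'$.

Let $U$ be the set of predictions within $1/4$ of $c'$ in every coordinate. Then $\mathcal N_0\ge\kappa$ on its relative boundary, for some $\kappa>0$. Choose a strictly positive $p\in U$ with $\mathcal N_0(p)<\kappa$. Add the direct label $c(x)$ for $x$, with a weight small enough that the total loss at $p$ stays below $\kappa$. The dataset is now identifiable with truth $c$, and Lemma 2 applies. ∎

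### F.2 Proof of Proposition 6

The pairs $(x,x)$ make the dataset identifiable. Let $Q_x(d)=p_x(c(x)+d)$ be the law of the prediction error, set to zero when $c(x)+d$ is not a digit. Minimizing $\mathcal N$ amounts to maximizing

$$
\Phi=\mathbb E_{x,x'}\log Z_{xx'},\qquad Z_{xx'}=\sum_dQ_x(d)Q_{x'}(-d),
$$

where $x,x'$ are independent uniform inputs.

Put $N(s,s')=ss'+(1-s)(1-s')$. The function $1/\varepsilon+\varepsilon/N(\varepsilon,\varepsilon)$ exceeds $10$ at $\varepsilon=1/10$ and equals $9+9/65$ at $\varepsilon=1/9$. Fix $\varepsilon$ between these values where it equals $10$. Consider the following state.

- For digits $1,\dots,8$, set $Q_x(1)=Q_x(-1)=1/2$.
- For digit $0$, set $Q_x(0)=\varepsilon$ and $Q_x(1)=1-\varepsilon$.
- For digit $9$, set $Q_x(0)=\varepsilon$ and $Q_x(-1)=1-\varepsilon$.

The evidence is $1/2$ for two middle digits and $(1-\varepsilon)/2$ for a middle and an extreme digit. It is $\varepsilon^2$ for two equal extreme digits and $N(\varepsilon,\varepsilon)$ for the pair $0,9$. So $\Phi$ is smooth near this state.

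**First order.** Up to a common positive factor, $\partial\Phi/\partial Q_x(d)$ equals

$$
T_x(d)=\mathbb E_{x'}\big[Q_{x'}(-d)/Z_{xx'}\big],\qquad\text{and}\qquad\sum_dQ_x(d)T_x(d)=1.
$$

For $|d|\ge2$ we have $T_x(d)=0$. For a middle digit, $T_x(\pm1)=0.8+0.2=1$ and $T_x(0)=0.4\varepsilon/(1-\varepsilon)<1$. For an extreme digit, $T_x(0)=0.1\,\big(1/\varepsilon+\varepsilon/N(\varepsilon,\varepsilon)\big)=1$. The identity above then gives $T_x=1$ at its other supported error. Thus $T_x=1$ on the support of $Q_x$ and $T_x<1$ off it.

**Second order.** On the face with these supports, write $Q_x(\pm1)=(1\pm m_x)/2$ for middle digits and $Q_x(0)=s_x$ for extreme digits. Up to a constant,

$$
\begin{aligned}
\Phi={}&0.64\,\mathbb E\log(1-m_xm_{x'})+0.16\,\mathbb E\log(1-m_x^2)\\
&+\sum_{a\in\{0,9\}}\mathbb E_a\big[0.16\log(1-s_x)+0.02\log s_x\big]+0.02\,\mathbb E_{0,9}\log N(s_x,s_{x'}).
\end{aligned}
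$$

The first line averages over middle digits, and the subscripts in the second line give the digits averaged over.

The quadratic part of the first line at $m=0$ is $-0.64(\mathbb Em)^2-0.16\,\mathbb Em^2$, which is negative definite. At $s=s'=\varepsilon$, the pure second derivatives of $\log N$ are nonpositive, and its mixed derivative is $1/N^2\le4$. The second derivative of $\log s$ is below $-81$. So the Hessian of the second line in a direction $\zeta$ is at most

$$
0.02\big[-81(\mathbb E_0\zeta^2+\mathbb E_9\zeta^2)+8\,|\mathbb E_0\zeta\,\mathbb E_9\zeta|\big],
$$

which is negative for $\zeta\ne0$.

Leaving the face decreases $\Phi$ to first order, and the Hessian on the face is negative definite. By the second-order sufficient condition, the state is a strict local minimizer of $\mathcal N$. At this state every true label has probability below $1/9$, while some wrong label has probability at least $1/2$. A small closed ball around it therefore mislabels every input and satisfies the hypotheses of Lemma 2. ∎
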